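\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\e}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}\,}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Lee-Yang zeros in the crystal field for the Ghatak-Sherrington spin glass at high temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the partition function of the spin-$S$ Ghatak-Sherrington model at a complex crystal field, at sufficiently high temperature and with no external field. Its zeros are asymptotically confined to $S^2$ explicit ovals (modulo $2\pi i$), bounded by the complex form $\beta|p|=1$ of the de Almeida-Thouless condition. Outside the ovals, the Thouless-Anderson-Palmer equation for the second moment of a spin holds. The boundary is sharp at every point: with high probability, any fixed open disc that meets it contains a positive fraction of the zeros.
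\end{abstract}

\section{Introduction and main results}

Fix an integer $S\ge1$ and let $\Sigma=\{0,\pm1,\dots,\pm S\}$. With no external field, the Ghatak-Sherrington (GS) model \cite{GS} has Hamiltonian and partition function
\[
H_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{1\le i<j\le N}g_{ij}\sigma_i\sigma_j+D\sum_{i=1}^N\sigma_i^2,
\qquad Z_N(D)=\sum_{\sigma\in\Sigma^N}e^{H_N(\sigma)}.
\]
Here the $g_{ij}$ are independent standard Gaussians, $\beta>0$ is the inverse temperature and $D$ is the crystal field. We write $\la f\ra=Z_N^{-1}\sum_\sigma f(\sigma)e^{H_N(\sigma)}$.

For real $D$, the limiting free energy was found by Panchenko \cite{Pan}. Auffinger and Chen \cite{AC} proved the Thouless-Anderson-Palmer (TAP) equations of the model, predicted in \cite{Yok}, for all $\beta$ below a threshold that does not depend on $D$. Overlap fluctuations and local fields were then studied in \cite{SW,CF}. Without external field the magnetizations vanish, and the result of \cite{AC} says that $\la\sigma_N^2\ra$ converges to the solution $p$ of
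\begin{equation}\label{fp}
p=\phi\Big(D+\frac{\beta^2p}{2}\Big),\qquad\text{where}\quad
\phi=\frac{\Theta'}{\Theta},\quad \Theta(s)=\sum_{\gamma\in\Sigma}e^{s\gamma^2}.
\end{equation}
The de Almeida-Thouless stability condition for this solution is $\beta p\le1$; see \cite[(2.16)]{Pan}. Since $0\le\phi\le S^2$ on the real line, no real crystal field violates it at high temperature.

In this paper we ask for which \emph{complex} crystal fields this description remains correct. The function $Z_N$ is a polynomial of degree $NS^2$ in the fugacity $e^D$, and its zeros are the poles of $\sum_i\la\sigma_i^2\ra$. The question is thus the one of Lee and Yang \cite{LY}: where are the zeros? Because $\phi$ has poles in $\C$, the value $\beta|p|=1$ is reached however small $\beta$ is. We show that this curve is exactly the outer boundary of the zeros.

In physics, zeros of spin glass partition functions have been studied by replica and cavity methods, which predict that they can spread over two-dimensional regions \cite{Der,MMNOS,Tak,OT}. The rigorous results we know of concern complex temperatures. The limiting distribution of zeros is known for the random energy model \cite{KK} and for the spherical Sherrington-Kirkpatrick (SK) model \cite{SSK}. For Ising spins, Bencs, Huang, Lee, Liu and Regts \cite{BHLLR} obtained a zero-free disc in the second moment regime, and accumulation of zeros at the real transition temperature of mean field models is proved in \cite{Static}. Also related are the permanental polynomials of Gaussian and Wigner matrices and their generalizations, whose zeros were shown in \cite{FY,KL} to concentrate on a segment. We are not aware of earlier work, rigorous or not, on the zeros of the GS model in the crystal field.

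We begin by solving \eqref{fp} in the complex plane.

\begin{proposition}\label{p:fp}
There is $\tilde\beta\in(0,1]$, depending only on $S$, such that the following holds for $0<\beta<\tilde\beta$.
\begin{enumerate}
\item[(a)] For each $D\in\C$, equation \eqref{fp} has at most one solution with $\beta|p|<6/5$. The set $\Omega'$ where it exists is open, and $p=p(D)$ is holomorphic there.
\item[(b)] Modulo $2\pi i$, the function $\Theta$ has $S^2$ zeros, all simple. For each zero $\zeta$ there is a conformal map $D_\zeta$ of $\{1/2<|w|<6/5\}$ into $\Omega'$ such that
\[
\beta\,p(D_\zeta(w))=w,\qquad D_\zeta(w)=\zeta+\beta\Big(\frac1w-\frac w2\Big)+O(\beta^2).
\]
\item[(c)] The set $\Gamma=\{D\in\Omega':\beta|p|=1\}$ is the union of the disjoint Jordan curves $\Gamma_\zeta=D_\zeta(\{|w|=1\})$, and $\Omega=\{D\in\Omega':\beta|p|<1\}$ is their common exterior.
\end{enumerate}
\end{proposition}

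We call the closed region bounded by $\Gamma_\zeta$ an \emph{oval}. Up to an error $O(\beta^2)$, it is the ellipse centered at $\zeta$ with horizontal semi-axis $\beta/2$ and vertical semi-axis $3\beta/2$. For $D\in\Omega'$ set
\[
w=\beta p,\qquad s=D+\frac{\beta^2p}{2},\qquad \Lambda(D)=\Theta(s)e^{-w^2/4},\qquad X_N(D)=\frac{Z_N(D)}{\Lambda(D)^N}.
\]
The function $\Lambda$ has no zeros, and $\Lambda'/\Lambda=p$. Zeros are always counted with multiplicity, and ``with high probability'' means with probability tending to one as $N\to\infty$. Our first theorem describes the model outside the ovals.

\begin{theorem}\label{t:out}
There is $\hat\beta\in(0,\tilde\beta]$, depending only on $S$, such that the following holds for $0<\beta<\hat\beta$.
\begin{enumerate}
\item[(a)] For the topology of locally uniform convergence on $\Omega$, $X_N$ converges in law to
\[
\kappa(D)\exp\sum_{k\ge2}\Big(\frac{\xi_k\,w^k}{\sqrt{2k}}-\frac{w^{2k}}{4k}\Big),
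\]
where the $\xi_k$ are independent standard real Gaussians and $\kappa$ is the deterministic zero-free function in \eqref{kappa}.
\item[(b)] For every small $\delta>0$, with high probability $Z_N$ has exactly $N$ zeros within distance $\delta$ of each oval, and no other zeros.
\item[(c)] We have $\la\sigma_N^2\ra\to p(D)$ in probability, uniformly on compact subsets of $\Omega$.
\end{enumerate}
\end{theorem}

The solution $p(D)$ continues analytically across $\Gamma$. Our main result shows that the model follows this continuation nowhere.

\begin{theorem}\label{t:main}
Let $0<\beta<\hat\beta$.
\begin{enumerate}
\item[(a)] For every open disc $B$ that meets $\Gamma$ there is $c>0$ such that, with high probability, $Z_N$ has at least $cN$ zeros in $B$.
\item[(b)] There is $K=K(\beta,S)$ such that for every small $\delta>0$, with high probability, $Z_N$ has at most $K\delta N$ zeros within distance $\delta$ of each $\Gamma_\zeta$.
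\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:fail}
Let $0<\beta<\hat\beta$ and let $B\subset\Omega'$ be an open disc that meets $\Gamma$. There is $c>0$ such that, with high probability,
\[
\int_B\Big|\frac1N\sum_{i\le N}\la\sigma_i^2\ra-p(D)\Big|\,dA(D)\ge c,
\]
where $dA$ is the area measure.
\end{corollary}

Thus every subsequential limit of the normalized counting measure of the zeros contains $\Gamma$ in its support and gives $\Gamma$ no mass. We do not determine this measure inside the ovals.

The annealed model behaves differently. For $S=1$ we have $\e Z_N=\sum_n\binom Nn(2e^D)^ne^{\beta^2n(n-1)/4N}$, which is an attractive lattice gas. By the circle theorem \cite{LY}, its zeros lie on one vertical line of the $D$-plane. By Theorem \ref{t:main}, a positive fraction of the zeros of $Z_N$ stay away from that line, for every small $\beta>0$.

Theorem \ref{t:out} combines a second moment bound for complex weights with the cycle expansion of Aizenman, Lebowitz and Ruelle \cite{ALR}. Excluding zeros through convergence to a zero-free random analytic function is a device from random matrix theory; see \cite{BCG} and \cite{KL}, where a limit of the same form appears.

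Theorem \ref{t:main}(a) needs another argument, since divergence of a second moment does not produce zeros and interpolation bounds are not available for complex weights. We consider a weighted sum $W(\eps)$ of the squared moduli of all correlation functions. In $\Omega$ it is at most of order $e^{KN\eps^2}$. If a disc meeting $\Gamma$ held few zeros, an anticoncentration estimate and the three circles theorem would carry a slightly weaker bound across $\Gamma$. A cavity computation in the spirit of \cite{Tal,AC}, performed in the Hilbert norm defined by $W(\eps)$, rules this out when $\beta|p|>1$.

Section \ref{s:second} contains the second moment estimates and Section \ref{s:out} the proof of Theorem \ref{t:out}. The anticoncentration and cavity arguments occupy Sections \ref{s:anti} and \ref{s:cavity}, and they are combined in Section \ref{s:main}. Proposition \ref{p:fp} is proved in Section \ref{s:fp}.

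\section{Second moment estimates}\label{s:second}

From now on $\beta<\tilde\beta$. Constants denoted by $L$ depend only on $S$. Constants $K$ and $c$ may also depend on $\beta$ and on the subsets of $\C$ under consideration, but not on $N$, $j$ or $\eps$. All of them may change from line to line. Powers of $KN/j$ with exponent proportional to $j$ are read as $1$ when $j=0$.

For $D\in\Omega'$ let $\nu_\gamma=e^{s\gamma^2}/\Theta(s)$ and $\nu(f)=\sum_{\gamma\in\Sigma}\nu_\gamma f(\gamma)$. This is an even complex measure with $\nu(1)=1$ and $\nu(\gamma^2)=p$. In Section \ref{s:fp} we check that
\begin{gather}
\sum_\gamma|\nu_\gamma|\le\frac L\beta,\qquad \Big|\frac{\beta^2}{2}\phi'(s)\Big|\le\frac45,\label{tv}\\
\Lambda(D_\zeta(w))=\beta\,\Theta'(\zeta)\,w^{-1}e^{-w^2/4}\,(1+O(\beta)).\label{lam}
\end{gather}

The functions $f_0=1$ and $f_a(\gamma)=\gamma^a-\nu(\gamma^a)$, $1\le a\le2S$, form a basis of $\C^\Sigma$. Note that $f_1=\gamma$ and $f_2=\gamma^2-p$. For $\alpha\in\{0,\dots,2S\}^N$, let $|\alpha|$ be the number of nonzero entries and let $f_\alpha(\sigma)=\prod_if_{\alpha_i}(\sigma_i)$. Define
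\[
Z_\alpha=\sum_\sigma f_\alpha(\sigma)e^{H_N(\sigma)},\qquad
W_j=\sum_{|\alpha|=j}\Big|\frac{Z_\alpha}{\Lambda^N}\Big|^2,\qquad
W(\eps)=\sum_{j=0}^N\eps^jW_j .
\]
Then $W_0=|X_N|^2$. Each $Z_\alpha$ is holomorphic on $\Omega'$, so each $\log W_j$ is subharmonic.

\begin{proposition}\label{p:second}
There is $\hat\beta>0$, depending only on $S$, such that for $0<\beta<\hat\beta$:
\begin{enumerate}
\item[(a)] $\e W(\eps)\le Ke^{KN\eps^2}$ for $0\le\eps\le1$, uniformly for $D$ in a compact subset of $\Omega$;
\item[(b)] $\e|X_N|^2\le KN^{3/2}e^{LN(|w|-1)^2}$ for $D\in\Omega'\setminus\Omega$.
\end{enumerate}
\end{proposition}

The proof rests on a single-site inequality. For $v=(t,t',y)\in\R^3$ let
\begin{equation}\label{Phi}
\Psi(v)=\sum_{\gamma,\gamma'}\nu_\gamma\overline{\nu_{\gamma'}}\,e^{\beta(t\gamma^2+t'\gamma'^2+y\gamma\gamma')},\qquad
\Phi(v)=\Psi(v)\,e^{-wt-\bar wt'-t^2-t'^2-y^2/2}.
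\end{equation}
As $\Psi$ grows at most exponentially, $|\Phi(v)|\le Ke^{-|v|^2/3}$.

\begin{lemma}\label{l:Phi}
Let $\beta$ be small enough, depending on $S$. Then $|\Phi(v)|\le e^{-c|v|^2}$ uniformly for $D$ in a compact subset of $\Omega$, and $|\Phi(v)|\le1+L(|w|-1)^2$ for $D\in\Omega'\setminus\Omega$.
\end{lemma}

\begin{proof}
Since $\nu$ is even,
\[
\Psi(v)=\sum_{n\ge0}\frac{(\beta y)^{2n}}{(2n)!}\,\nu\big(\gamma^{2n}e^{\beta t\gamma^2}\big)\,\overline{\nu\big(\gamma^{2n}e^{\beta t'\gamma^2}\big)}.
\]
By the Cauchy-Schwarz inequality $|\Phi(t,t',y)|^2\le\Phi(t,t,y)\Phi(t',t',y)$, so we may assume $t=t'$. From \eqref{tv},
\[
\big|\nu(e^{\beta t\gamma^2})-1-wt\big|\le L\beta t^2e^{L|t|},\qquad
\big|\beta\nu(\gamma^2e^{\beta t\gamma^2})-w\big|\le L\beta|t|e^{L|t|},
\]
and the terms with $n\ge2$ add up to at most $L\beta^2y^4e^{L(|t|+|y|)}$. Using $|t|y^2\le t^2+y^4$, we get, for some $L_0=L_0(S)$,
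\[
\Psi(t,t,y)\le|1+wt|^2+\frac{|w|^2y^2}{2}+L_0\beta(t^2+y^4)e^{L_0(|t|+|y|)}.
\]
Put $x=2t\re w+\frac32t^2+\frac12y^2$. Because $|w|\le6/5$, we have $x\ge-1$ and
\[
|1+wt|^2+\frac{|w|^2y^2}{2}\le1+x-\frac{t^2}{20}+(|w|^2-1)\frac{y^2}{2}.
\]
There is $c_0=c_0(S)>0$ such that, for all real $t,y$ and all $|w|\le6/5$,
\[
e^x-1-x+\frac{t^2}{20}\ge2c_0(t^2+y^4)e^{L_0(|t|+|y|)}.
\]
Near $(t,y)=(0,0)$ this follows from $e^x-1-x\ge x^2/3$ and $y^2/2\le|x|+3|t|$. Near infinity it holds because $x$ grows quadratically. On the remaining compact set the left side is continuous and positive.

Hence, if $L_0\beta\le c_0$, then $\Psi(t,t,y)\le e^x-c_0y^4+(|w|^2-1)y^2/2$, that is,
\[
\Phi(t,t,y)\le e^{-t^2/2}\Big[1+e^{-x}\Big((|w|^2-1)\frac{y^2}{2}-c_0y^4\Big)\Big].
\]
The inner bracket is at most $(|w|^2-1)^2/(16c_0)$, which gives the second claim. If $|w|$ is less than $1$ and bounded away from it, the same inequality gives the first claim for bounded $(t,y)$. For large $(t,y)$ we use $|\Phi(v)|\le Ke^{-|v|^2/3}$.
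\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:second}]
Write $R_{l,l'}=N^{-1}\sum_i\sigma_i^l\sigma_i^{l'}$. Since $D=s-\beta^2p/2$,
\begin{multline*}
|\Lambda|^{-2N}\,\e\, e^{H_N(\sigma^1)+\overline{H_N(\sigma^2)}}
=\exp\Big(\frac{\beta^2N}{4}\big[(R_{1,1}-p)^2+(R_{2,2}-\bar p)^2+2R_{1,2}^2\big]\Big)\\
\times\prod_{i\le N}\nu_{\sigma_i^1}\overline{\nu_{\sigma_i^2}}\,\exp\Big(-\frac{\beta^2}{4N}\big((\sigma_i^1)^2+(\sigma_i^2)^2\big)^2\Big).
\end{multline*}
We linearize the three squares by Gaussian integrals, which is valid for complex arguments, and sum over the spins. This gives
\begin{equation}\label{HS}
\e W(\eps)=\frac{N^{3/2}}{\sqrt2\,\pi^{3/2}}\int_{\R^3}\Phi_{N,\eps}(v)^N\,dv,
\end{equation}
where $\Phi_{N,\eps}$ is defined as in \eqref{Phi}, with the extra factor
\[
\Big(1+\eps\sum_{a\ge1}f_a(\gamma)\overline{f_a(\gamma')}\Big)e^{-\beta^2(\gamma^2+\gamma'^2)^2/4N}
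\]
inside the sum. As $\nu(f_a)=0$ for $a\ge1$, we have $|\Phi_{N,\eps}(v)-\Phi(v)|\le K(\eps|v|+1/N)e^{-|v|^2/3}$. On a compact subset of $\Omega$, Lemma \ref{l:Phi} (with $c\le 1/3$) then yields
\begin{equation}\label{dom}
|\Phi_{N,\eps}(v)|^N\le\exp\big(-cN|v|^2+KN\eps|v|+K\big),
\end{equation}
and (a) follows. For (b), bound the integral in \eqref{HS} by $\sup|\Phi_{N,0}|^{N-1}\int|\Phi_{N,0}|$.
\end{proof}

\begin{corollary}\label{c:out}
Let $\beta<\hat\beta$ and let $\mathcal K\subset\Omega$ be compact. Then $\e\sup_{\mathcal K}W_j\le K(KN/j)^{j/2}$, and with high probability
\[
\sup_{\mathcal K}W_j\le N^2(KN/j)^{j/2}\qquad\text{for all }0\le j\le N.
\]
\end{corollary}

\begin{proof}
Apply Proposition \ref{p:second}(a) with $\eps=\sqrt{j/N}$ on a compact neighborhood of $\mathcal K$, and use the mean value inequality for $W_j$. Markov's inequality and a union bound give the second statement.
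\end{proof}

\section{The TAP equation outside the ovals}\label{s:out}

In Sections \ref{s:out} to \ref{s:main} we assume $\beta<\hat\beta$. We take $\hat\beta$ small enough that the term $O(\beta)$ in \eqref{lam} has modulus less than $1/10$.

We first recall the cycle expansion of \cite{ALR}, in the form we need. For a loopless multigraph $G$ on $\{1,\dots,N\}$ with edge multiplicities $n_{ij}$ and $|G|=\sum_{i<j} n_{ij}$ edges, set
\[
\omega(G)=N^{-|G|/2}\prod_{i<j}\frac{\mathrm{He}_{n_{ij}}(g_{ij})}{n_{ij}!},
\]
where $\mathrm{He}_n$ is the monic Hermite polynomial. These variables are orthogonal, and $\e\,\omega(G)^2\le N^{-|G|}$. A double edge counts as a cycle of length two. Let $P_{n,N}$ be the sum of $\omega(G)$ over all vertex-disjoint unions of cycles with $n$ edges in total.

\begin{lemma}\label{l:cycles}
As $N\to\infty$, $\e P_{n,N}^2$ converges to the coefficient of $x^n$ in $\exp\sum_{k\ge2}x^k/(2k)$. The variables $P_{n,N}$ converge jointly in law to the coefficients of
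\[
\exp\sum_{k\ge2}\Big(\frac{\xi_kx^k}{\sqrt{2k}}-\frac{x^{2k}}{4k}\Big).
\]
\end{lemma}

\begin{proof}
The sum of $\e\,\omega(G)^2$ over cycles of length $k$ tends to $1/(2k)$, and the first statement follows by orthogonality.

Let $G_1,\dots,G_r$ be cycles of total length $\ell$. Then $\e\prod_i\omega(G_i)=O(N^{-\ell/2})$, and this expectation vanishes unless every edge that is used belongs to at least two of the cycles. In that case at most $\ell/2$ vertices are used. Equality forces each vertex to lie on exactly two cycles, so the cycles coincide in pairs and different pairs are vertex-disjoint.

This count has three consequences. The sums of $\omega(G)$ over $k$-cycles converge jointly in moments to $\xi_k/\sqrt{2k}$. The sum of $\omega(G)^2$ over $k$-cycles converges in $L^2$ to $1/(2k)$. Finally, $P_{n,N}$ differs by $o(1)$ in $L^2$ from the coefficient of $x^n$ in $\prod_{G\text{ cycle}}(1+x^{|G|}\omega(G))$. For $r\ge3$ the sum of $|\omega(G)|^r$ over $k$-cycles tends to $0$ in $L^1$. Expanding the logarithm of the product as a formal power series finishes the proof.
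\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:out}]
Fix $D\in\Omega$, put $b=1-\beta^2\phi'(s)/2$, and define
\begin{equation}\label{kappa}
\kappa(D)=b^{-1/2}\,e^{-\beta^2\nu(\gamma^4)/4},
\end{equation}
using the principal branch. By \eqref{tv}, $\re b>0$, so $\kappa$ has a holomorphic logarithm on $\Omega$. Near $v=0$,
\[
\log\Phi(v)=-bt^2-\bar bt'^2-(1-|w|^2)y^2/2+O(|v|^3).
\]
Rescale $v$ by $\sqrt N$ in \eqref{HS}. By \eqref{dom} and dominated convergence,
\begin{equation}\label{m2}
\e|X_N|^2\to|\kappa|^2\frac{e^{-|w|^2/2}}{\sqrt{1-|w|^2}}=|\kappa|^2\exp\sum_{k\ge2}\frac{|w|^{2k}}{2k}.
\end{equation}
The same computation with one replica, in which $\Phi(t,0,0)$ takes the place of $\Phi(v)$, shows that for fixed exponents $d_1,\dots,d_k$,
\begin{equation}\label{m1}
\Lambda^{-N}\sum_\sigma\e e^{H_N(\sigma)}\prod_{i\le k}\sigma_i^{d_i}\to\kappa\prod_{i\le k}\nu(\gamma^{d_i}).
\end{equation}

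The Hermite expansion of $X_N$ is
\[
X_N=\sum_G\beta^{|G|}\omega(G)\,\Lambda^{-N}\sum_\sigma\e e^{H_N(\sigma)}\prod_i\sigma_i^{\deg_G(i)}.
\]
Only multigraphs with even degrees contribute. Such a multigraph with $n$ edges has at most $n$ non-isolated vertices, with equality exactly when it is a disjoint union of cycles. By \eqref{m1}, the terms with $|G|=n$ therefore add up to $\kappa w^nP_{n,N}+o(1)$ in $L^2$. By Lemma \ref{l:cycles}, their limiting squared norms sum over $n$ to the right side of \eqref{m2}. Hence
\[
\lim_{m\to\infty}\limsup_{N\to\infty}\e\Big|X_N-\kappa\sum_{n\le m}w^nP_{n,N}\Big|^2=0,
\]
and Lemma \ref{l:cycles} gives convergence of the finite-dimensional distributions. Corollary \ref{c:out} with $j=0$ and Montel's theorem give tightness. This proves (a).

Let $9/10\le r<1$. The limit in (a) has a holomorphic logarithm on $\Omega$. So, with high probability, $X_N$ does not vanish on the Jordan curve $D_\zeta(\{|w|=r\})$ and has winding number zero along it. This curve is positively oriented when $w$ turns clockwise, and then $\Lambda$ has winding number one by \eqref{lam}. The curve thus encloses exactly $N$ zeros of $Z_N$. Modulo $2\pi i$ there are $S^2$ such curves and $NS^2$ zeros in all. Taking $r$ close to $1$ proves (b).

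For (c), write $\la\sigma_N^2\ra-p=Z_\alpha/Z_N$ with $\alpha=(0,\dots,0,2)$. By symmetry and Corollary \ref{c:out}, $\e|Z_\alpha/\Lambda^N|^2\le\e W_1/N\le K/\sqrt N$ locally uniformly on $\Omega$. We conclude by the mean value inequality and (a).
\end{proof}

\section{Anticoncentration for complex Gibbs weights}\label{s:anti}

For real $D$, every correlation function is bounded by a multiple of $Z_N$. For complex $D$ this can fail because of cancellations in $Z_N$. In this section we show that the disorder limits such cancellations.

A \emph{pattern} $\tau$ of size $j$ is an assignment of \emph{nonzero} spin values to $j$ of the sites. Let $\mathbf 1_\tau$ be the indicator that $\sigma$ agrees with $\tau$ on these sites, and let $Z^\tau=\sum_\sigma\mathbf 1_\tau(\sigma)e^{H_N(\sigma)}$. The functions $\mathbf 1_\tau$, including the one for the empty pattern, form a basis of the functions on $\Sigma^N$.

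\begin{proposition}\label{p:anti}
Let $\theta=1/(4S^2)$. For every $D\in\C$ and every pattern $\tau$ of size $j\ge3$,
\[
\e\Big|\frac{Z^\tau}{Z_N}\Big|^\theta\le N\Big(\frac{KN}{j}\Big)^j,
\]
where $K$ depends only on $\beta$ and $S$.
\end{proposition}

\begin{lemma}\label{l:small}
Let $P(x)=\sum_{|k|\le d}c_ke^{kx}$ have complex coefficients, not all zero, and let $X$ be a real Gaussian with standard deviation $b>0$. For $0<\theta\le1/(4d)$ and every $k$,
\[
\e\Big|\frac{c_ke^{kX}}{P(X)}\Big|^\theta\le1+3b^{-1/2}.
\]
\end{lemma}

\begin{proof}
Write $e^{dx}P(x)=c\prod_l(e^x-z_l)$, with at most $2d$ factors. Then $|c_k|e^{(k+d)x}\le|c|\prod_l(e^x+|z_l|)$. With $x_l=\log|z_l|\in[-\infty,\infty)$ we get
\[
\Big|\frac{c_ke^{kx}}{P(x)}\Big|\le\prod_l\coth\frac{|x-x_l|}{2}\le\prod_l\Big(1+\frac{2}{|x-x_l|}\Big).
\]
By H\"older's inequality, the expectation in the statement is at most $\sup_{x}\e(1+2/|X-x|)^{1/2}\le1+3b^{-1/2}$.
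\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:anti}]
We may assume that the sites of $\tau$ are $1,\dots,j$. Let $\tau^k$ be the restriction of $\tau$ to the first $k$ sites, and let $\mathcal F_k$ be generated by the $g_{il}$ with $i<l$ and $l>k$. We release the sites one at a time:
\[
\frac{Z^\tau}{Z_N}=\frac{Z^{\tau^3}}{Z_N}\prod_{k=4}^jr_k,\qquad r_k=\frac{Z^{\tau^k}}{Z^{\tau^{k-1}}}.
\]
All denominators in this proof are nontrivial analytic functions of the disorder, so they are almost surely nonzero. The interactions among the first $k-1$ sites cancel in $r_k$, and therefore
\[
r_k=\frac{c_{\tau_k}e^{\tau_kx_k}}{\sum_{\gamma\in\Sigma}c_\gamma e^{\gamma x_k}},\qquad x_k=\frac{\beta}{\sqrt N}\sum_{i<k}g_{ik}\tau_i,
\]
with $\mathcal F_k$-measurable coefficients $c_\gamma$. In particular $r_k$ is $\mathcal F_{k-1}$-measurable. The variable $x_k$ is independent of $\mathcal F_k$, and its variance is at least $\beta^2(k-1)/N$ because the $\tau_i$ are nonzero. Lemma \ref{l:small} gives $\e(|r_k|^\theta\mid\mathcal F_k)\le K(N/k)^{1/4}$.

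For the last three sites, let $(y_1,y_2,y_3)=\beta N^{-1/2}(g_{23},g_{13},g_{12})$ and write
\[
Z_N=\sum_{u\in\Sigma^3}c_u\,e^{u_2u_3y_1+u_1u_3y_2+u_1u_2y_3},
\]
where $c_u$ is $\mathcal F_3$-measurable and $c_u=c_{-u}$ by spin flip symmetry. Let $Z^{(l)}$ be the sum of the terms in which $y_1,\dots,y_l$ have the same coefficients as for $u=\tau^3$. Then $Z^{(0)}=Z_N$. Three nonzero numbers are determined up to a common sign by their pairwise products, so $Z^{(3)}=2Z^{\tau^3}$. The ratio $Z^{(l)}/Z^{(l-1)}$ does not depend on $y_1,\dots,y_{l-1}$, and as a function of $y_l$ it has the form considered in Lemma \ref{l:small}, with $d=S^2$. Integrating in $y_1,y_2,y_3$ in turn, we obtain $\e(|Z^{\tau^3}/Z_N|^\theta\mid\mathcal F_3)\le KN^{3/4}$.

Now condition successively on $\mathcal F_3\supset\mathcal F_4\supset\dots\supset\mathcal F_j$ and use $j!\ge(j/e)^j$.
\end{proof}

Patterns of size one or two are not determined by their internal interactions, so they need a separate argument. Call $D_0\in\Gamma$ \emph{regular} if it is not a local minimum of $|\Lambda|$ on $\Gamma$. By \eqref{lam}, $|\Lambda|$ is a nonconstant real analytic function on $\Gamma_\zeta$. Hence all but finitely many points of $\Gamma_\zeta$ are regular.

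\begin{corollary}\label{c:apriori}
Let $B$ be an open disc centered at a regular point $D_0$, with $\overline B\subset\Omega'$, and put $M_N=1+\sup_B|X_N|$. There are a concentric disc $B'\subset B$ and a constant $K_1\ge3$ such that, with high probability,
\[
\sup_{B'}W_j\le N^{K_1}(K_1N/j)^{K_1j}M_N^2\qquad\text{for all }0\le j\le N.
\]
\end{corollary}

\begin{proof}
We show that, with high probability, every pattern $\tau$ of every size $j$ satisfies
\begin{equation}\label{pat}
|Z^\tau|\le N^K(KN/j)^{Kj}M_N|\Lambda|^N\qquad\text{on }B'.
\end{equation}
This is enough. Indeed, there are at most $(2eSN/j)^j$ indices with $|\alpha|=j$. Each $f_\alpha$ is a combination of $(2S+1)^j$ indicators of patterns of size at most $j$, with coefficients bounded by $K^j$. Finally, the right side of \eqref{pat} increases with $j$ when $K\ge e$.

For $j=0$, \eqref{pat} is trivial. By Proposition \ref{p:anti}, Fubini's theorem and Markov's inequality, with high probability
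\[
\sum_{\tau\text{ of size }j}\int_B|Z^\tau/Z_N|^\theta\,dA\le N^3(KN/j)^{2j}\qquad\text{for all }j\ge3.
\]
The function $|Z^\tau/\Lambda^N|^\theta$ is subharmonic and at most $M_N^\theta|Z^\tau/Z_N|^\theta$ on $B$. The mean value inequality gives \eqref{pat} for $j\ge3$ on the concentric disc $B_1$ of half the radius.

Now let $\tau$ have size one or two. Put $z=e^D$, $k=2S^2+1$ and $U=\sum_i\sigma_i^2$. Then
\[
z^k\partial_z^kZ^\tau=\sum_\sigma F(\sigma)e^{H_N(\sigma)},\qquad F=\mathbf 1_\tau\cdot U(U-1)\cdots(U-k+1).
\]
Expanding the product writes $F$ as a combination of indicators of patterns of size at most $k+2$, with coefficients whose moduli sum to at most $N^K$. Since $F$ vanishes on all configurations with at most two nonzero spins, no pattern of size at most two occurs. The case $j\ge3$ thus gives
\begin{equation}\label{der}
|\partial_z^kZ^\tau|\le N^KM_N|\Lambda|^N\qquad\text{on }B_1.
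\end{equation}

We integrate \eqref{der} starting from a point of $\Omega$. As $\Lambda'/\Lambda=p\ne0$ at $D_0$, a branch of $\log\Lambda$ maps a small neighborhood $\mathcal V\subset B_1$ of $D_0$ conformally onto a disc. By regularity there is $D_1\in\mathcal V\cap\Omega$ with $|\Lambda(D_1)|<|\Lambda(D_0)|$. Choose a closed disc $B_2\subset\mathcal V\cap\Omega$ around $D_1$ and a disc $B'\subset\mathcal V$ around $D_0$ such that $\sup_{B_2}|\Lambda|<\inf_{B'}|\Lambda|$.

The function $Z^\tau$ is a bounded combination of boundedly many $Z_\alpha$ with $|\alpha|\le2$. By Corollary \ref{c:out} and Cauchy's estimates, with high probability the $z$-derivatives of order less than $k$ of all these $Z^\tau$ at $D_1$ are at most $N^K\inf_{B'}|\Lambda|^N$ in modulus. Join $D_1$ to $D\in B'$ by the preimage of a segment under $\log\Lambda$. This path has bounded length, and $|\Lambda|\le|\Lambda(D)|$ on it. Taylor's formula with integral remainder along the path, together with \eqref{der}, gives \eqref{pat}.
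\end{proof}

\section{Instability of the cavity equation}\label{s:cavity}

In this section we show that $W(\eps)$ grows faster than in Proposition \ref{p:second}(a) as soon as $|w|>1$.

\begin{proposition}\label{p:cavity}
Let $\mathcal K\subset\Omega'$ be a compact set on which $|w|>1$. There is $\eps_0>0$ such that, for each $0<\eps<\eps_0$ and each $D\in\mathcal K$, with high probability
\[
W(e\eps)\ge\exp(N\eps^{7/4})\,W(\eps).
\]
\end{proposition}

Fix $D\in\mathcal K$ and $\eps<1/e$, and set $\rho=3\eps^{7/4}$. For $n\le N$ and $F:\Sigma^n\to\C$, define
\[
\hat F(\alpha)=\sum_{\sigma\in\Sigma^n}f_\alpha(\sigma)F(\sigma),\qquad
\|F\|^2=\|F\|_\eps^2=\sum_\alpha\eps^{|\alpha|}|\hat F(\alpha)|^2,\qquad
\mu_F(\alpha)=\frac{\eps^{|\alpha|}|\hat F(\alpha)|^2}{\|F\|^2},
\]
where $\alpha\in\{0,\dots,2S\}^n$. The map $F\mapsto\hat F$ is a bijection, so $\|\cdot\|$ is a Hilbert norm. For $F\ne0$, the probability measure $\mu_F$ will play the role of the Gibbs measure. We say that $F$ has \emph{degree} at most $k$ if $\hat F(\alpha)=0$ whenever $|\alpha|>k$.

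\begin{lemma}\label{l:mult}
Let $f\in\{f_1,f_2\}$ and let $F$ have degree at most $k$. Then $f(\sigma_i)F$ has degree at most $k+1$, and
\[
\frac1N\sum_{i\le n}\|f(\sigma_i)F\|^2\le K\Big(\frac{k}{N\eps}+\eps\Big)\|F\|^2 .
\]
Moreover, for any $F$ with $\|F\|=1$,
\begin{equation}\label{lower}
\|\sigma_iF\|^2\ge\frac1\eps\,\mu_F(\alpha_i=1)+\frac{\eps|p|^2}{2}\,\mu_F(\alpha_i=0)-\mu_F(\alpha_i=2).
\end{equation}
\end{lemma}

\begin{proof}
Write $ff_a=\sum_bc_{ab}f_b$, and let $\alpha^{i,b}$ be $\alpha$ with its $i$th entry replaced by $b$. The transform of $f(\sigma_i)F$ at $\alpha$ is $\sum_bc_{\alpha_ib}\hat F(\alpha^{i,b})$. This proves the statement on the degree. Since $c_{00}=0$, it also gives
\[
\|f(\sigma_i)F\|^2\le K\big(\eps^{-1}\mu_F(\alpha_i\ne0)+\eps\big)\|F\|^2,
\]
and we sum over $i$.

The transform of $\sigma_iF$ equals $\hat F(\alpha^{i,1})$ if $\alpha_i=0$, and equals $p\hat F(\alpha^{i,0})+\hat F(\alpha^{i,2})$ if $\alpha_i=1$. Keeping only these coordinates and using $|a+b|^2\ge|a|^2/2-|b|^2$ gives \eqref{lower}.
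\end{proof}

We now add one spin. For $n<N$ let
\[
Y(\sigma)=\frac1{\sqrt N}\sum_{i\le n}g_{i,n+1}\sigma_i,\qquad F^+(\sigma,\gamma)=F(\sigma)\,e^{\beta\gamma Y(\sigma)+D\gamma^2},
\]
and let $\e_g$ denote expectation in the $g_{i,n+1}$ only. Constants $K_\eps$ may depend on $\eps$.

\begin{lemma}\label{l:step}
For every $F$ we have $\|F\|\le K_\eps\|F^+\|$ and $\e_g\|F^+\|^2\le K_\eps\|F\|^2$.

Suppose that $\eps$ is small enough, depending on $\mathcal K$. Fix $m\ge1$. Then for all large $N$, all $N-m\le n<N$, and all $F\neq0$ with $\mu_F(|\alpha|>\rho N)\le e^{-\rho N/3}$,
\begin{equation}\label{step}
\e_g\,\mu_{F^+}(\alpha_{n+1}=1)\ge\frac1N\sum_{i\le n}\mu_F(\alpha_i=1)+\frac{\eps^2}{4}.
\end{equation}
\end{lemma}

\begin{proof}
Assume $\|F\|=1$ and write $\tn{G}=(\e_g\|G\|^2)^{1/2}$. With $A_a=\sum_\gamma f_a(\gamma)e^{\beta\gamma Y+D\gamma^2}$,
\begin{equation}\label{plus}
\|F^+\|^2=\|A_0F\|^2+\eps\sum_{a\ge1}\|A_aF\|^2,\qquad
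\mu_{F^+}(\alpha_{n+1}=1)=\frac{\eps\|A_1F\|^2}{\|F^+\|^2}.
\end{equation}
The indicator of $\gamma=0$ is a linear combination of the $f_a$, so $F$ is the same combination of the $A_aF$. This gives $\|F\|\le K_\eps\|F^+\|$.

Let $V=N^{-1}\sum_{i\le n}f_2(\sigma_i)$, so that $\e_gY^2=V+pn/N$. In terms of the Wick powers of $Y$,
\begin{equation}\label{series}
e^{xY}F=e^{x^2pn/2N}\sum_{k,l\ge0}\frac{x^{k+2l}}{k!\,l!\,2^l}\,\wick{Y^k}V^lF .
\end{equation}
The covariance of $\wick{Y^k}$ at $\sigma$ and $\sigma'$ is $k!(\sigma\cdot\sigma'/N)^k$. Hence, for deterministic $G$,
\[
\tn{\wick{Y^k}G}^2=\frac{k!}{N^k}\sum_{i_1,\dots,i_k\le n}\|\sigma_{i_1}\cdots\sigma_{i_k}G\|^2,
\qquad\text{and also}\qquad
\|VG\|^2\le\frac1N\sum_{i\le n}\|f_2(\sigma_i)G\|^2 .
\]
Put $\delta=\eps^{3/8}$. Repeated use of Lemma \ref{l:mult} gives
\begin{equation}\label{terms}
\tn{\wick{Y^k}V^lG}\le\sqrt{k!}\,\|G\|\times
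\begin{cases}
(K/\sqrt\eps)^{k+l}&\text{for every }G,\\
(K\delta)^{k+l}&\text{if $G$ has degree at most $\rho N$ and }k+l\le\rho N.
\end{cases}
\end{equation}
The first case shows that $\tn{e^{xY}G}\le K_\eps\|G\|$ for $|x|\le\beta S$. By \eqref{plus}, $\e_g\|F^+\|^2\le K_\eps$.

Now let $F$ be as in the second statement. It is the sum of a function of degree at most $\rho N$ and a function of norm at most $e^{-\rho N/6}$. By the first case of \eqref{terms}, the second summand contributes $o(1)$ to \eqref{series} as $N\to\infty$, and so do the terms with $k+l>\rho N$. By the second case, for large $N$ and $|x|\le\beta S$,
\[
e^{-x^2p/2}e^{xY}F=F+xYF+\frac{x^2}{2}VF+O(\delta^2),\qquad \tn{YF}+\|VF\|\le K\delta .
\]
Here and below, $O(\cdot)$ refers to the norm $\tn{\cdot}$, with constants independent of $\eps$. Take $x=\beta\gamma$ and use $e^{D\gamma^2+\beta^2\gamma^2p/2}=\Theta(s)\nu_\gamma$. Since $\nu$ is even and $\beta\nu(\gamma^2)=w$,
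\begin{equation}\label{lin}
\frac{A_0F}{\Theta(s)}=F+O(\delta),\qquad \frac{A_1F}{\Theta(s)}=w\,YF+O(\delta^2),\qquad \frac{A_aF}{\Theta(s)}=O(1).
\end{equation}

Let $Q=\tn{YF}^2=N^{-1}\sum_i\|\sigma_iF\|^2$. We have $N^{-1}\sum_i\mu_F(\alpha_i\ne0)\le\rho+o(1)$ and $|p|\ge1$. Thus \eqref{lower} gives, for small $\eps$ and large $N$,
\begin{equation}\label{Q}
\eps Q\ge\frac1N\sum_{i\le n}\mu_F(\alpha_i=1)+\frac{\eps^2}{4}.
\end{equation}
In particular $\delta^2\le2\eps^{1/4}\sqrt Q\le2\sqrt{\delta Q}$.

Let $E$ be the event $\|F^+\|\le(1+\sqrt\delta)|\Theta(s)|$. By \eqref{plus}, \eqref{lin} and Chebyshev's inequality, its complement has probability at most $K\delta$. As $YF$ is a centered Gaussian vector, $\e_g\|YF\|^4\le3Q^2$, and so $\e_g\|YF\|^2\mathbf 1_{E^c}\le K\sqrt\delta\,Q$. It follows from \eqref{lin} that
\[
\tn{\mathbf 1_EA_1F}\ge|\Theta(s)|\,\big(|w|-K\sqrt\delta\big)\sqrt Q .
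\]
By \eqref{plus},
\[
\e_g\,\mu_{F^+}(\alpha_{n+1}=1)\ge\Big(\frac{|w|-K\sqrt\delta}{1+\sqrt\delta}\Big)^2\eps Q .
\]
Since $\min_{\mathcal K}|w|>1$, the right side is at least $\eps Q$ for small $\eps$. Now \eqref{Q} gives \eqref{step}.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:cavity}]
For $\sigma\in\Sigma^n$ let $F_n(\sigma)=\exp H_N(\sigma,0,\dots,0)$. Then $F_{n+1}=F_n^+$ and $W(\eps)=|\Lambda|^{-2N}\|F_N\|_\eps^2$. Set
\[
T_n=\frac1N\log\frac{\|F_n\|_{e\eps}^2}{\|F_n\|_\eps^2}=\frac1N\log\sum_\alpha e^{|\alpha|}\mu_{F_n}(\alpha).
\]
Let $\chi:\R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,\rho/3]$ and to $0$ on $[2\rho/3,\infty)$. It suffices to prove that $\e\chi(T_N)\to0$.

Fix $m$ and let $N-m\le n<N$. The first part of Lemma \ref{l:step}, applied with $\eps$ and with $e\eps$, shows that $T_{n+1}-T_n\to0$ in probability. Hence $\e|\chi(T_{n+1})-\chi(T_n)|\to0$. If $\chi(T_n)>0$, then $\mu_{F_n}(|\alpha|>\rho N)\le e^{-\rho N/3}$ by Markov's inequality, so \eqref{step} applies to $F_n$.

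Multiply \eqref{step} by $\chi(T_n)$ and take expectations. By symmetry between sites, the numbers $b_n=\e[\chi(T_n)\mu_{F_n}(\alpha_1=1)]$ satisfy
\[
b_{n+1}\ge b_n+\frac{\eps^2}{4}\,\e\chi(T_N)-o(1).
\]
They lie in $[0,1]$, so summing over $n$ gives $\limsup_N\e\chi(T_N)\le4/(m\eps^2)$. Let $m\to\infty$.
\end{proof}

\section{Zeros near the boundary of the ovals}\label{s:main}

\begin{proof}[\bf Proof of Theorem \ref{t:main}(a)]
Call the given disc $B_0$. After shrinking it, we may assume that it is centered at a regular point $D_0$ and that $\overline{B_0}\subset\Omega'$. Let $B$ be the concentric disc of half the radius, and take $M_N$, $B'$ and $K_1$ from Corollary \ref{c:apriori}.

We first carry the bound of Corollary \ref{c:out} across $\Gamma$. Since $\Gamma$ is smooth, there is an open disc contained in $\Omega$, of center $D_*$ and radius $r$, that has $D_0$ on its boundary and satisfies $\{|D-D_*|\le2r\}\subset B'$. Choose $\lambda>0$ so small that
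\[
\frac{\log\big((1+\lambda)/(1-\lambda)\big)}{\log\big(2/(1-\lambda)\big)}\le\frac1{18K_1},
\]
and let $\mathcal K=\{|D-D_*|\le(1-\lambda)r\}$. The disc $\{|D-D_*|<(1+\lambda)r\}$ is a neighborhood of $D_0$, so it contains a closed disc $B_*$ on which $|w|>1$.

Apply the three circles theorem to $\log W_j$, using Corollary \ref{c:out} on $\mathcal K$ and Corollary \ref{c:apriori} on the circle of radius $2r$. Both of these bounds are at least $1$, and $1/2+1/18=5/9$. So, with high probability,
\[
\sup_{B_*}W_j\le N^KM_N^2\,(KN/j)^{5j/9}\qquad\text{for all }0\le j\le N.
\]
Using $(a/j)^j\le e^a$ and summing over $j$, we get
\begin{equation}\label{upper}
\sup_{B_*}W(e\eps)\le N^KM_N^2\exp\big(KN\eps^{9/5}\big).
\end{equation}
Since $9/5>7/4$, we can fix $\eps$ so small that $K\eps^{9/5}\le\eps^{7/4}/2$ and Proposition \ref{p:cavity} applies on $B_*$. Put $\eta=\eps^{7/4}/5$. As $W(\eps)\ge|X_N|^2$, that proposition and \eqref{upper} show that for each $D\in B_*$, with high probability,
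\[
|X_N(D)|\le e^{-\eta N}M_N .
\]

Let $u_N=N^{-1}\log|X_N|$. With high probability, the following three statements hold.
\begin{enumerate}
\item[(i)] $u_N\le K$ on $B_0$. This follows from $|Z_N(D)|\le Z_N(\sup_{B_0}\re D)$ and Markov's inequality.
\item[(ii)] $|u_N|\le N^{-1/2}$ on $\mathcal K$. This follows from Theorem \ref{t:out}(a).
\item[(iii)] $u_N\le N^{-1}\log M_N-\eta$ on at least half of the area of $B_*$. This follows from the last display, Fubini's theorem and Markov's inequality.
\end{enumerate}
We claim that there is $c>0$ such that, for all large $N$, any realization satisfying (i)--(iii) has at least $cN$ zeros in $B_0$. If not, there is a sequence of such realizations, with $N\to\infty$, having $o(N)$ zeros in $B_0$.

A sequence of subharmonic functions on a domain that is uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{Hor}. By (i) and (ii), we may therefore assume that $u_N\to u$ in $L^1_{\rm loc}(B_0)$. The Laplacian of $u_N$ is $2\pi/N$ times the counting measure of the zeros, so $u$ is harmonic. It vanishes on the disc $\mathcal K$, hence on all of $B_0$. The mean value inequality then gives $N^{-1}\log M_N\to0$. Now (iii) contradicts the convergence of $u_N$ to $0$ in $L^1(B_*)$.
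\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:main}(b)]
Let $J(r)$ be the mean of $\log|X_N(D_\zeta(w))|$ over the circle $|w|=r$, and fix $0<d<1/20$. By Proposition \ref{p:second}(b), Markov's inequality and concavity of the logarithm, $J(1+2d)\le Ld^2N$ with high probability. By Theorem \ref{t:out}(a), with high probability $J(9/10)\ge-\sqrt N$ and $X_N\circ D_\zeta$ has winding number zero on $|w|=9/10$.

Let $n$ be the number of zeros of $X_N\circ D_\zeta$ with $9/10<|w|\le1+d$. Jensen's formula for an annulus gives
\[
n\log\frac{1+2d}{1+d}\le J(1+2d)-J(9/10),
\]
so $n\le LdN$ with high probability. As $D_\zeta$ is conformal, for small $\delta$ the $\delta$-neighborhood of $\Gamma_\zeta$ lies in the image of this annulus with $d=K\delta$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{c:fail}]
Let $\chi\ge0$ be smooth, compactly supported in $B$, and equal to $1$ on an open disc that meets $\Gamma$. Since $\sum_i\la\sigma_i^2\ra=Z_N'/Z_N$ and $p$ is holomorphic,
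\[
\frac1N\sum_{D:\,Z_N(D)=0}\chi(D)=-\frac1\pi\int_B\Big(\frac1N\sum_{i\le N}\la\sigma_i^2\ra-p\Big)\,\bar\partial\chi\,dA .
\]
By Theorem \ref{t:main}(a), the left side is at least a positive constant with high probability.
\end{proof}

\section{Proof of Proposition \ref{p:fp}}\label{s:fp}

We also prove \eqref{tv} and \eqref{lam} here. Nothing from the preceding proofs is used.

\begin{proof}
We have $\Theta(s)=P(e^s)$ with $P(z)=1+2\sum_{\gamma=1}^Sz^{\gamma^2}$. The reversed polynomial $z^{S^2}P(1/z)$ satisfies Eisenstein's criterion at the prime $2$. Hence $P$ is irreducible over $\mathbb Q$, and its $S^2$ roots are simple. The function
\[
z\mapsto\frac{\sum_{\gamma\in\Sigma}|z|^{\gamma^2}}{|P(z)|+|zP'(z)|}
\]
is therefore continuous on $\C$. It has a finite limit at infinity, so it is bounded. In other words, $\sum_\gamma|e^{s\gamma^2}/\Theta(s)|\le L(1+|\phi(s)|)$. This gives the first bound in \eqref{tv} for every solution of \eqref{fp} with $\beta|p|<6/5$. Since $\phi'(s)=\nu(\gamma^4)-p^2$, we also get $|\beta^2\phi'(s)/2|\le18/25+L\beta$. For small $\beta$ this is the second bound.

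Let $p$ and $p'$ be two such solutions for the same $D$, and let $\nu$ correspond to $p$. Put $u=\beta^2(p'-p)/2$, so that $|u|\le6\beta/5$. The equation for $p'$ reads $p'\,\nu(e^{u\gamma^2})=\nu(\gamma^2e^{u\gamma^2})$. By \eqref{tv},
\[
\nu(e^{u\gamma^2})=1+pu+O(|u|),\qquad \nu(\gamma^2e^{u\gamma^2})=p+O(|u|/\beta),
\]
with constants depending only on $S$. Hence $p'-p=-pp'u+O(|u|/\beta)$. Multiplying by $\beta^2/2$ gives $|u|\le(18/25+L\beta)|u|$, so $u=0$ for small $\beta$. The rest of (a) follows from the implicit function theorem and the second bound in \eqref{tv}.

Near a zero $\zeta$ of $\Theta$, the function $1/\phi$ has a holomorphic inverse $\psi_\zeta(x)=\zeta+x+O(x^2)$. For small $\beta$ and $1/2<|w|<6/5$, define
\[
D_\zeta(w)=\psi_\zeta(\beta/w)-\frac{\beta w}{2}.
\]
At $D=D_\zeta(w)$, the number $p=w/\beta$ solves \eqref{fp}, with $s=\psi_\zeta(\beta/w)$. By (a), $D_\zeta$ is injective. Expanding $\psi_\zeta$ and $\Theta$ gives (b) and \eqref{lam}.

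The function $\phi$ is bounded outside fixed neighborhoods of its poles. So for small $\beta$, the set $\{s:\beta|\phi(s)|\ge1\}$, poles included, is the disjoint union of the sets $\psi_\zeta(\{|x|\le\beta\})$. This shows that $\Gamma=\bigcup_\zeta\Gamma_\zeta$. The curves lie within $O(\beta)$ of their centers $\zeta$, so the ovals are disjoint.

Finally, let $D\notin\Gamma$. Apply the argument principle to $s-\beta^2\phi(s)/2-D$ on a large rectangle whose boundary avoids the sets $\psi_\zeta(\{|x|\le\beta\})$, with these sets removed. The outer boundary contributes $1$, because $|\beta^2\phi/2|\le\beta/2$ there. When $s$ turns once counterclockwise around a removed set, $s-\beta^2\phi(s)/2$ traces $\Gamma_\zeta$ once counterclockwise. Hence the number of solutions of \eqref{fp} with $\beta|p|<1$ equals one minus the number of ovals that contain $D$. This proves (c).
\end{proof}

\end{document}
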